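\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\GW}{\mathcal{GW}_2}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Met}{\mathcal{M}_n}
\newcommand{\Ult}{\mathcal{U}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf $\bullet$ #1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}
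\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}

\title{The Dimension Needed to Bridge\\ Metric Measure Embedding and Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two distributions on unrelated $n$-point metric spaces can be compared by embedding each into $\R^d$ with low distortion and solving optimal transport (OT) up to a rigid motion. The theorems of Bourgain and of Johnson and Lindenstrauss suggest that a polylogarithmic $d$ is enough. We determine how large $d$ must be if the resulting cost is to tend to zero with the Gromov-Wasserstein (GW) distance. {\it (i)} For uniform measures the answer is $\Theta(n)$: every rule of bounded distortion needs $d\ge\lfloor n/6\rfloor$. {\it (ii)} For measures with distinct masses, or equivalently for embeddings that depend continuously on an indexed distance matrix up to rigid motion, the answer is $\sqrt n$ up to logarithms. Every rule of bounded distortion needs $d>\sqrt{2n}-3/2$, and dimension $O(\eps^{-3}\sqrt n\log^3n)$ achieves the optimal Euclidean distortion of every input within a factor $1+\eps$. The lower bounds are topological. The upper bound rests on a Johnson-Lindenstrauss lemma for $P$-parameter families, whose target dimension has the sharp leading term $\sqrt{2P}$.
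\end{abstract}

\section{Introduction}

Matching shapes, graphs or vocabularies requires comparing distributions that have no ground space in common. The Gromov-Wasserstein (GW) distance \citep{memoli} is the reference tool for this task, but it is defined by a non-convex quadratic program. A popular substitute first represents each data set in $\R^d$ and then solves optimal transport (OT) jointly with an orthogonal alignment \citep{alvarez,grave}. Low-dimensional embeddings also drive recent GW solvers \citep{houry}.

\citet{alaya} asked for a theory of this pipeline. Their sub-embedding robust Wasserstein (SERW) cost, and its version with fixed embeddings (FSERW), use the theorem of \citet{bourgain} to place $n$-point spaces in dimension $O(\log^2n)$ with distortion $O(\log n)$. The aim is a cost that behaves like GW. Their upper bound in terms of GW, however, contains an additive term made of moments of the two measures. It therefore leaves open a basic question: {\it can low-dimensional, low-distortion embeddings be chosen so that nearly identical spaces have nearly zero cost?}

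Classical dimension reduction does not address this, because it treats one input at a time. For one input, $O(\log n)$ dimensions suffice \citep{jl,abn}, and the dependence on the accuracy is well understood \citep{larsen,jain}. Continuity in the input has been studied in neighbouring settings. \citet{lim} prove stability results for multidimensional scaling, and \citet{franco} treats parametric low-rank approximation; neither concerns worst-case distortion. \citet{dym} show that a point cloud cannot be put continuously into a canonical pose. That obstruction does not apply here, since the OT step discards both the pose and the order of the points. \citet{cohen} construct stable encoders for compact subsets of Hilbert space, a result we use below. To our knowledge, neither a superlogarithmic lower bound nor a sublinear upper bound on $d$ was known for the question above at Bourgain's distortion.

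In this paper we find the required dimension, up to a constant in one regime and up to logarithms in the other. There are three contributions.
\begin{itemize}
\item For uniform measures, the dimension can be reduced by at most a constant factor, whatever distortion is allowed (Theorem~\ref{thm:uniform}). In particular, no choice of embeddings removes the additive term in polylogarithmic dimension.
\item When the points can be told apart, by their masses or by an index, the threshold is $\sqrt n$ up to logarithms (Theorem~\ref{thm:indexed}). The upper bound gives versions of Bourgain's theorem and of the Johnson-Lindenstrauss (JL) lemma that are continuous in the metric.
\item We prove a JL lemma for continuous families with $P$ parameters (Theorem~\ref{thm:param}). Its target dimension is $\sqrt{2P}$ plus a polylogarithmic term, and $\sqrt{2P}$ is optimal.
\end{itemize}

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:main} states the results. Section~\ref{sec:matching} shows on a matching problem that the instability can be of the order of the diameter. All proofs are in Appendix~\ref{app}.

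\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $C$ denotes absolute constants. An $n$-point metric measure space (mm-space) $\X=(X,d_X,\mu)$ carries a probability measure giving positive mass to each point. We write $\Met$ for the set of metrics on $[n]$, with the topology of entrywise convergence, and $\Ult\subset\Met$ for the ultrametrics.

\paragraph{Wasserstein and Gromov-Wasserstein distances.}
Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. For measures on $\R^d$ we put $\mathcal W_2^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\norm{u-v}^2\,d\pi(u,v)$. For mm-spaces $\X$ and $\Y=(Y,d_Y,\nu)$,
\[
\GW^2(\X,\Y)=\frac12\min_{\pi\in\Pi(\mu,\nu)}\iint|d_X(x,x')-d_Y(y,y')|^2\,d\pi(x,y)\,d\pi(x',y').
\]

\paragraph{Metric embedding.}
A map $\phi:X\to\R^d$ is a {\it $\tau$-embedding} if
\[
d_X(x,x')\le\norm{\phi(x)-\phi(x')}\le\tau\, d_X(x,x')\qquad(x,x'\in X).
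\]
The least $\tau$ achievable in any dimension is denoted $c_2(d_X)$. Bourgain's theorem states that $c_2\le C\log n$ on $\Met$. The JL lemma states that $n$ Euclidean points have a $(1+\eps)$-embedding in dimension $C\eps^{-2}\log n$, for $0<\eps\le1$.

\begin{definition}\label{def:rule}
A {\it $(d,\tau)$-rule} on a class of $n$-point mm-spaces assigns to each member $\X$ a $\tau$-embedding $\phi_\X:X\to\R^d$. Here $\tau$ is finite but may depend arbitrarily on $n$. The cost of the rule is
\[
\cS_\phi(\X,\Y)=\min_r\mathcal W_2\big((\phi_\X)_\#\mu,(r\circ\phi_\Y)_\#\nu\big),
\]
where $r$ runs over the rigid motions of $\R^d$, reflections included. The rule is {\it consistent} if, within the class, $\GW(\X_j,\X)\to0$ implies $\cS_\phi(\X_j,\X)\to0$.
\end{definition}

Up to normalization, $\cS_\phi$ is the FSERW cost of \citet{alaya}. They send a base point to the origin and use only orthogonal $r$. This can only increase the cost, so our lower bounds apply to their convention as well.

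\begin{remark}
The SERW cost itself maximizes $\int\norm{\phi(x)-r\psi(y)}^2d\pi$ over all admissible embeddings $\phi,\psi$. Averaging over $\psi$ and $-\psi$ shows that the maximum is at least $\int\norm\phi^2d\mu+\int\norm\psi^2d\nu$, which is positive even when $\X=\Y$. This is why we study fixed embeddings.
\end{remark}

An algorithm usually receives its points in some order and is free to use that order. This leads to a second notion.

\begin{definition}
An {\it indexed $(d,\tau)$-rule} on a subset of $\Met$ assigns to each metric $\rho$ in it a $\tau$-embedding $f_\rho:([n],\rho)\to\R^d$. It is {\it stable} if all distances $\norm{f_\rho(i)-f_\rho(i')}$ are continuous in $\rho$.
\end{definition}

Distances determine a configuration up to rigid motion. So, by compactness, stability means that whenever $\rho_j\to\rho$ there are rigid motions $r_j$ with $r_j\circ f_{\rho_j}\to f_\rho$. The two notions agree for generic masses.

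\begin{lemma}\label{lem:dictionary}
Let $a$ be a positive probability vector with distinct entries. A consistent rule on a class of spaces $([n],\rho,a)$ is stable as a function of $\rho$. Conversely, a stable rule on $\Met$, applied after sorting the points by mass, is consistent on the class of all $n$-point mm-spaces whose masses are distinct.
\end{lemma}

\section{Consistent embedding and OT for distribution alignment}\label{sec:main}

We begin with the topological facts behind the lower bounds. We then treat the two regimes and deduce the consequence for the cost relation with GW.

\subsection{Topological obstructions}

Both lower bounds find an input whose embedding contains $k$ nonzero orthogonal vectors $w_1,\dots,w_k$. Each $w_l$ joins two groups of points and is defined only up to sign. Accordingly, the group $\G=\{\pm1\}^k$ acts on the inner products $\Gamma_{jl}=\inr{w_j,w_l}$, $j<l$, by $(g\Gamma)_{jl}=g_jg_l\Gamma_{jl}$. The first fact is an instance of the Borsuk-Ulam theorem for products of spheres \citep{fadell,ramos}.

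\begin{lemma}\label{lem:bu}
Let $\G$ act on $\Theta=S^0\times S^1\times\dots\times S^{k-1}$ by changing the signs of the factors. Every continuous equivariant map $\Gamma:\Theta\to\R^{k(k-1)/2}$ has a zero.
\end{lemma}

This spends one parameter on each equation. Without indices we only obtain a map between orbit spaces, which need not lift to an equivariant map. Nevertheless, $2k$ parameters then force all $k(k-1)/2$ equations. Let $\mathbb D$ be the closed unit disc in $\R^2$. Let $\G$ act on $(\R^2)^k$ by changing the signs of the factors, and diagonally on $E=(\R^2)^k\times\R^{k(k-1)/2}$.

\begin{proposition}\label{prop:quotient}
Let $\Xi:\mathbb D^k/\G\to E/\G$ be continuous. Suppose that for every $t\in\mathbb D^k$ the orbit $\Xi([t])$ contains a point $(y,\Gamma)$ with $\norm{y_l-t_l}\le1/10$ for all $l$. Then $\Gamma=0$ for some $t$.
\end{proposition}

\subsection{Uniform measures}

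\begin{theorem}\label{thm:uniform}
\begin{itemize}
\item[(i)] If there is a consistent $(d,\tau)$-rule on the $n$-point ultrametric spaces with uniform measure, then $d\ge\lfloor n/6\rfloor$.
\item[(ii)] For every $\eps>0$ there is a consistent rule on all $n$-point mm-spaces, with $d=n-1$, which embeds each $\X$ with distortion at most $(1+\eps)c_2(d_X)$.
\end{itemize}
\end{theorem}

Finite ultrametrics embed isometrically in Euclidean space, so (i) applies in particular to Euclidean point clouds. The hard inputs consist of $k$ pairs of tight triples. Two parameters measure the difference in shape between the triples of a pair. These parameters can be read approximately from the unlabelled image, which produces the map in Proposition~\ref{prop:quotient}.

\subsection{Distinct masses and indexed samples}

\begin{theorem}\label{thm:indexed}
Let $0<\eps\le1/2$.
\begin{itemize}
\item[(i)] Every stable $(d,\tau)$-rule on $\Ult$, and hence on any larger class, has $d>\sqrt{2n}-3/2$.
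\item[(ii)] There is a stable rule on $\Met$ with $d\le C\eps^{-3}\sqrt n\log^3n$ which embeds each $\rho$ with distortion at most $(1+\eps)c_2(\rho)$.
\item[(iii)] There is a stable $(d,1+\eps)$-rule on $\Ult$ with $d\le\sqrt{2n}+C\eps^{-2}\log n\log(n/\eps)$. There is a stable $(d,2n)$-rule on $\Met$ with $d\le\sqrt{2n}+C\log^2n$.
\end{itemize}
By Lemma~\ref{lem:dictionary}, the same bounds hold for consistent rules on mm-spaces with distinct masses.
\end{theorem}

The rule in (ii) has distortion $1+\eps$ on Euclidean inputs and $O(\log n)$ on all inputs. By (i) and (iii), the least dimension of a stable rule of bounded distortion on $\Met$ is $\sqrt{2n}+O(\log^2n)$. The upper bounds use the following result.

\begin{theorem}\label{thm:param}
Let $B$ be a separable metric space of covering dimension at most $P$. Let $u_1,\dots,u_m:B\to S^{N-1}$ be continuous and let $0<\eps\le1/2$. There is a continuous family of positive semidefinite $N\times N$ matrices $Z(p)$ such that, for all $p\in B$ and $e\in[m]$,
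\[
|u_e(p)^\top Z(p)u_e(p)-1|\le\eps,\qquad \rank Z(p)\le\sqrt{2P}+C\eps^{-2}\log(2m)\log(2N/\eps).
\]
\end{theorem}

The term $\sqrt{2P}$ is necessary (Remark~\ref{rem:sharp}). It has the form of the rank bound of \citet{barvinok} and \citet{pataki}, with parameters in the role of constraints. The proof moves in small steps along directions of negative curvature, an idea we take from Hessian descent and discrepancy walks \citep{subag,pesenti}. Here the direction must be chosen continuously over $B$, which is possible when more than $P$ independent directions are available. The logarithm of the $k$-th elementary symmetric function of the eigenvalues supplies about $k^2/2$ of them.

Theorem~\ref{thm:param} alone gives nothing on $\Met$, which has dimension $m=\binom n2$. We must first reduce the number of parameters. Let $K\subset\R^m$ be the closed convex cone of squared distance vectors $(\norm{p_i-p_j}^2)_{i<j}$ of $n$ Euclidean points. Let $K_+$ consist of its elements with positive entries. Inequalities and quotients of vectors are taken entrywise.

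\begin{proposition}\label{prop:width}
For $0<\eps\le1/2$ there are a subset $B$ of a Euclidean space, of covering dimension at most $C\eps^{-6}n\log^6n$, and continuous maps $\Enc:K_+\to B$ and $\Dec:B\to K_+$ such that
\[
x\le\Dec(\Enc(x))\le(1+3\eps)x\qquad(x\in K_+).
\]
\end{proposition}

The encoders of \citet{cohen} control a Hilbertian error, whereas we need the relative error in every coordinate. We therefore run multiplicative weights \citep{arora} on the coordinates and encode the square roots of the weights.

\subsection{Cost relation between GW and FSERW}

An upper bound on $\cS_\phi$ that vanishes with GW implies consistency. Theorems~\ref{thm:uniform} and~\ref{thm:indexed} thus give the following.

\begin{corollary}
Suppose that a $(d,\tau)$-rule on $n$-point Euclidean mm-spaces satisfies $\cS_\phi\le\omega(\GW)$ for a function $\omega$ with $\omega(s)\to\omega(0)=0$ as $s\to0$. Then $d\ge\lfloor n/6\rfloor$. If the inequality is required only for one fixed vector of distinct masses, then still $d>\sqrt{2n}-3/2$.
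\end{corollary}

The rule is otherwise arbitrary: it may be nonlinear, learned, or expensive to compute.

\section{Illustration on a matching problem}\label{sec:matching}

A failure of continuity could in principle be too small to matter. Indeed, the inputs used for Theorem~\ref{thm:uniform} have widely separated scales. Below the square-root threshold, however, large jumps occur on inputs of aspect ratio $O(\tau)$.

\begin{proposition}\label{prop:jump}
Let $n\ge12d^2$, and let $f$ be any indexed $(d,\tau)$-rule on the Euclidean metrics in $\Met$. There are Euclidean metrics $\rho_j\to\rho$, with all nonzero distances in $[1/(4\tau),2.1]$, such that for every $j$
\[
\min_r\frac1n\sum_{i=1}^n\norm{f_{\rho_j}(i)-r(f_\rho(i))}^2\ge\frac1{48}.
\]
\end{proposition}

Consider matching the sample $\rho$ with its perturbed copy $\rho_j$. The GW cost of the true correspondence tends to zero. After embedding and optimal alignment, its transport cost stays above a fixed fraction of the diameter.

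\section{Conclusion}

We determined the dimension in which low-distortion embedding followed by OT can be consistent with GW. It is linear in $n$ for uniform measures, and of order $\sqrt n$ up to logarithms when the points are distinguishable. The constant in the first regime lies between $1/6$ and $1$, and we do not know whether the factor $\log^3n$ in the second can be removed. Our upper bounds are existence results. We claim no running time or modulus of continuity for them, and no lower bound on $\cS_\phi$ in terms of GW.

\appendix
\section{Proofs}\label{app}

We use some standard facts about $K$. With $J=I-\frac1n\mathbf1\mathbf1^\top$ and $x\in K$ viewed as a matrix, $G(x)=-\frac12JxJ$ is positive semidefinite, and $x_{ij}=\norm{G(x)^{1/2}(e_i-e_j)}^2$. Every ultrametric $u$ lies in $K_+$, because $u=\int_0^\infty\mathbf1[u>s]\,ds$ and each integrand is realized by vertices of a regular simplex. Since $u^2$ is also an ultrametric, $u$ is Euclidean. An ultrametric takes at most $n-1$ positive values, so $\Ult$ lies in a finite union of subspaces of dimension at most $n-1$.

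For a positive vector $x\in\R^{\binom n2}$, let $\sub(x)_{ij}$ be the minimum, over paths from $i$ to $j$, of the largest entry of $x$ along the path. This is an ultrametric depending continuously on $x$. The triangle inequality gives
\begin{equation}\label{eq:sub}
\sub(\rho)\le\rho\le n\sub(\rho)\quad(\rho\in\Met),\qquad \sub(x)\le x\le n^2\sub(x)\quad(x\in K_+).
\end{equation}
Three elementary lemmas are used more than once.

\begin{lemma}\label{lem:select}
Let $B$ be a metric space and let $F(p)\subset\R^N$, $p\in B$, be nonempty convex sets. If $\{p:y\in F(p)\}$ is open for every $y$, there is a continuous map $p\mapsto y(p)\in F(p)$.
\end{lemma}
\begin{proof}
These open sets cover $B$. Average the corresponding points $y$ with a locally finite subordinate partition of unity.
\end{proof}

\begin{lemma}\label{lem:hilbert}
For $\eps>0$ there is a continuous map $x:\Met\to K_+$, commuting with permutations of $[n]$, such that $\rho^2\le x(\rho)\le(1+\eps)^2c_2(\rho)^2\rho^2$.
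\end{lemma}
\begin{proof}
The function $c_2$ is continuous, since $c_2(\rho')\le c_2(\rho)\max(\rho/\rho')\max(\rho'/\rho)$. Apply Lemma~\ref{lem:select} to the set of $x\in K$ satisfying both inequalities strictly. Then average over permutations.
\end{proof}

\begin{lemma}\label{lem:gw}
Let $\X_j=([n],\rho_j,a^j)$ converge in $\GW$ to $\X=([n],\rho,a)$. Every subsequence has a further subsequence along which, for some permutation $\sigma$, $a^j_i\to a_{\sigma(i)}$ and $\rho_j(i,i')\to\rho(\sigma(i),\sigma(i'))$.
\end{lemma}
\begin{proof}
Pass to a subsequence on which optimal couplings $\pi^j$ converge to a matrix $\pi$. The GW objective contains the term $\rho(l,l')^2\pi^j_{il}\pi^j_{il'}$, so each row of $\pi$ has at most one nonzero entry. Each column has at least one. Hence $\pi$ is supported on the graph of a permutation $\sigma$, with $\pi_{i\sigma(i)}=a_{\sigma(i)}>0$. This gives the convergence of the masses. The terms with weight $\pi^j_{i\sigma(i)}\pi^j_{i'\sigma(i')}$ give that of the distances.
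\end{proof}

\subsection{Proof of Lemma~\ref{lem:dictionary}}

If $\rho_j\to\rho$, the diagonal coupling shows that the spaces converge in $\GW$. By consistency, $(r_j\circ f_{\rho_j})_\#a\to(f_\rho)_\#a$ in $\mathcal W_2$ for some rigid motions $r_j$. The maps $r_j\circ f_{\rho_j}$ are bounded because the masses are positive. Any limit point $g$ is injective and satisfies $g_\#a=(f_\rho)_\#a$. The masses are distinct, so $g=f_\rho$. This is stability.

For the converse, index every space by increasing mass. The permutation in Lemma~\ref{lem:gw} is then the identity. So the metrics and the masses converge, and stability gives $\cS_\phi(\X_j,\X)\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:bu}}

The map is a section of $\bigoplus_{j<l}L_j\otimes L_l$ over $\Theta/\G=\prod_l\R P^{l-1}$, where $L_l$ is the tautological line bundle of the $l$-th factor. The mod~$2$ cohomology ring of the base is $\mathbb F_2[a_1,\dots,a_k]/(a_1,a_2^2,\dots,a_k^k)$. By the Vandermonde identity, the top Stiefel-Whitney class of the bundle is
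\[
\prod_{j<l}(a_j+a_l)=\sum_{\sigma\in S_k}\prod_la_l^{\sigma(l)-1}=\prod_la_l^{l-1}\ne0 .
\]
Hence every section vanishes somewhere. \qed

\subsection{Proof of Proposition~\ref{prop:quotient}}

Identify $M=\mathbb D^k/\G$ with a product of $k$ discs by doubling the polar angle in each factor. This preserves the radii $\norm{t_l}$. Suppose that $\Gamma$ never vanishes. By compactness there is $S>0$ with $\max_{j<l}|\Gamma_{jl}|\ge1/S$ on $M$. We derive a contradiction in three steps.

\step{Step 1. A principal bundle.}
Call $(y_l,\Gamma_{1l},\dots,\Gamma_{l-1,l})$ the $l$-th block of $(y,\Gamma)\in E$. Let $E_0$ be the open set on which all $k$ blocks are nonzero. If $g\neq1$ and $l$ is the least index with $g_l=-1$, then $g$ negates the $l$-th block. So $\G$ acts freely on $E_0$.

For $(p,s)\in M\times[0,S]$, take $(y,\Gamma)\in\Xi(p)$ and let $r_l(p,s)$ be the norm of the $l$-th block of $(y,s\Gamma)$. These functions are well defined and continuous. Writing $p=[t]$, they satisfy
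\begin{equation}\label{eq:r}
\big|r_l(p,0)-\norm{t_l}\big|\le\tfrac1{10},\qquad r_l(p,s)\ge\tfrac9{10}\ \text{ if }\norm{t_l}=1,\qquad\max_lr_l(p,S)\ge1 .
\end{equation}
On $O=\{\min_lr_l>0\}$, the map $(p,s)\mapsto[(y,s\Gamma)]$ takes values in $E_0/\G$. Pulling back $E_0\to E_0/\G$ gives a principal $\G$-bundle on $O$. Let $a_l\in H^1(O;\mathbb F_2)$ be the class of the double cover associated with the character $g\mapsto g_l$.

\step{Step 2. A torus that bounds in $O$.}
Choose a smooth function $\chi$ on $[0,1]$ that is constant near $0$, equals the identity on $[1/20,1]$, and is everywhere within $1/20$ of the identity. By \eqref{eq:r}, there is a smooth map $\tilde r:M\times[0,S]\to\R^k$ such that $|\tilde r_l-r_l|<1/5$ everywhere and $\tilde r_l(p,s)=\chi(\norm{t_l})$ for small $s$.

By Sard's theorem, $\tilde r$ has a regular value $c\in(2/5,3/5)^k$. On $\Sigma=\tilde r^{-1}(c)$ we have $1/5<r_l<4/5$ for all $l$. Thus $\Sigma\subset O$, and by \eqref{eq:r} it meets neither $\partial M\times[0,S]$ nor $M\times\{S\}$. So $\Sigma$ is a compact $(k+1)$-manifold whose boundary is the torus
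\[
T=\{[t]:\norm{t_l}=c_l\text{ for all }l\}\times\{0\}.
\]
Consequently $\inr{a_1\cdots a_k,[T]}=0$.

\step{Step 3. The bundle on the torus.}
Suppose that $\norm{t_l}=c_l$ for all $l$. Since $c_l>2/5$, exactly one point $(y,\Gamma)$ of $\Xi([t])$ satisfies $\norm{y_l-t_l}\le1/10$ for all $l$. By uniqueness, the map $t\mapsto(y,0)\in E_0$ is continuous and equivariant. The bundle on $T$ is therefore the standard covering $(S^1)^k\to(\R P^1)^k$. So $a_l$ restricts to the generator of the $l$-th circle, and $\inr{a_1\cdots a_k,[T]}=1$. This contradicts Step~2. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

For (i), we may assume $\tau\ge2$ and $k=\lfloor n/6\rfloor\ge1$. Put $\lambda=\tau^{10}$.

\step{Step 1. The inputs.}
Choose disjoint triples $T_l^+,T_l^-\subset[n]$ for $l\in[k]$. For $t\in\mathbb D^k$, with $t_l=(t_{l,1},t_{l,2})$, define a metric as follows. The first two points of $T_l^\pm$ are at distance $\lambda^{-8l\pm t_{l,1}}$. The third point is at distance $\lambda^{-8l+4\pm t_{l,2}}$ from both. All other distances equal $1$. This is an ultrametric; with the uniform measure, call the space $\X_t$.

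Let $Y_t=\phi_{\X_t}([n])$, regarded as an unlabelled subset of $\R^d$. Exchanging $T_l^+$ and $T_l^-$ whenever $g_l=-1$ shows that $\GW(\X_{gt},\X_t)=0$. Consistency, applied to a constant sequence, gives:
\begin{itemize}
\item[(a)] $Y_{gt}$ is congruent to $Y_t$ for every $g\in\G$.
\end{itemize}
Optimal transport between uniform $n$-point measures is attained by a bijection. So consistency also gives:
\begin{itemize}
\item[(b)] if $t^j\to t$, then after rigid motions and suitable enumerations the points of $Y_{t^j}$ converge to those of $Y_t$.
\end{itemize}

\step{Step 2. Reading the parameters from the image.}
The embedding raises the base-$\lambda$ logarithm of each distance by an amount in $[0,1/10]$. Hence the logarithm of each distance in $Y_t$ is within $1.1$ of a unique multiple of $4$, which we call its level. The pairs of levels $-8l$ and $-8l+4$ form two triangles, namely the images of $T_l^+$ and $T_l^-$. Thus the set $Y_t$ determines this unordered pair of triangles.

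Order the pair arbitrarily as $(A_l,B_l)$. Write $\sep$ for the smallest side of a triangle and a bar for its barycentre, and put
\[
y_l=\frac12\Big(\log_\lambda\frac{\sep A_l}{\sep B_l},\ \log_\lambda\frac{\diam A_l}{\diam B_l}\Big),\qquad w_l=\bar A_l-\bar B_l,\qquad\Gamma_{jl}=\inr{w_j,w_l}.
\]
Changing the orderings moves $(y,\Gamma)$ through its $\G$-orbit, and this orbit depends only on the congruence class of $Y_t$. By (a) it defines a map $\Xi:\mathbb D^k/\G\to E/\G$. Levels are unchanged by small perturbations, so (b) shows that $\Xi$ is continuous.

\step{Step 3. Orthogonality.}
Take $A_l=\phi_{\X_t}(T_l^+)$. Each coordinate of $y_l-t_l$ is then at most $1/20$ in absolute value, so Proposition~\ref{prop:quotient} applies. It yields $t$ for which $w_1,\dots,w_k$ are pairwise orthogonal. The triangles have diameter at most $\tau\lambda^{-3}$ and are at distance at least $1$ from each other. So $\norm{w_l}\ge1-2\tau\lambda^{-3}>0$, and $d\ge k$.

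\medskip
For (ii), index $X$ arbitrarily and realize in $\R^{n-1}$ the squared distances $x(d_X)$ of Lemma~\ref{lem:hilbert}. Let $\X_j\to\X$ in $\GW$ and take a subsequence as in Lemma~\ref{lem:gw}. Since $x$ is continuous and commutes with $\sigma$, the embedded distances and the masses converge after relabelling by $\sigma$. So $\cS_\phi(\X_j,\X)\to0$ along a further subsequence of every subsequence, and hence along the whole sequence. \qed

\subsection{Proof of Theorem~\ref{thm:param}}

We first show how to choose a direction continuously.

\begin{lemma}\label{lem:direction}
Let $Q_p$, $p\in B$, be a continuous family of quadratic forms on a finite-dimensional Euclidean space $V$, each with at least $P+1$ positive eigenvalues. There is a continuous map $H:B\to V$ with $Q_p(H(p))>0$ for all $p$.
\end{lemma}
\begin{proof}
Rescale $Q_p$ so that its $(P+1)$-th largest eigenvalue is $1$. Since $\dim B\le P$, there are a countable locally finite partition of unity $(\chi_a)$ and points $p_a$ with two properties: at most $P+1$ of the $\chi_a$ are nonzero at any point, and $\norm{Q_p-Q_{p_a}}_{\rm op}\le1/3$ whenever $\chi_a(p)>0$. Put $\tilde Q_p=\sum_a\chi_a(p)Q_{p_a}-\frac12I$. Then $\tilde Q_p\preceq Q_p$, and $\tilde Q_p$ has at least $P+1$ positive eigenvalues. Moreover, $\tilde Q$ takes its values in countably many affine spaces $\mathcal L$ of dimension at most $P$.

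Write $Q_+$ for the positive part of a symmetric operator $Q$. For each $\mathcal L$, the set
\[
\{(Q,\xi)\in\mathcal L\times V:\ \rank Q_+\ge P+1,\ Q_+\xi=0\}
\]
is semialgebraic, of dimension at most $P+(\dim V-P-1)<\dim V$. Its projection to $V$ is therefore a null set. Choose $\xi$ outside all these projections and set $H(p)=(\tilde Q_p)_+\xi$. This vector is continuous in $p$, nonzero, and lies in the positive spectral subspace of $\tilde Q_p$. Hence $Q_p(H(p))\ge\tilde Q_p(H(p))>0$.
\end{proof}

Set
\begin{gather*}
L=256\,\eps^{-2}\log(2m)\log(2N/\eps),\qquad k=\lceil\sqrt{2P}+2L+4\rceil,\\
\beta=\frac{4\log(2m)}\eps,\qquad D=k\log\frac{2N}\eps,\qquad\Lambda=\frac{4D}{\log(2m)},
\end{gather*}
so that $4\Lambda\beta^2=kL$. We construct a family of rank at most $k-1$. If $k>N$ the identity matrix will do, so assume $k\le N$.

\step{Step 1. Two potentials.}
For $Z\succ0$, let $s_k(Z)$ be the $k$-th elementary symmetric function of its eigenvalues, that is, the sum of its principal $k\times k$ minors. Define
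\[
\Psi(Z)=\log s_k(Z),\qquad\Phi_p(Z)=\log\sum_{e\in[m]}\sum_{\pm}\exp\big(\pm\beta(u_e(p)^\top Zu_e(p)-1)\big).
\]
At $Z=I$ we have $\Psi\le k\log N$ and $\Phi_p=\log(2m)$. It suffices to find a continuous family $Z(p)\succ0$ with
\begin{equation}\label{eq:goal}
\Psi(Z(p))\le k\log N-D=k\log(\eps/2),\qquad\Phi_p(Z(p))\le2\log(2m).
\end{equation}
Indeed, the first inequality bounds the $k$-th largest eigenvalue by $\eps/2$. The second gives $|u_e^\top Zu_e-1|\le\eps/2$. So $(Z(p)-\frac\eps2I)_+$ has rank at most $k-1$ and satisfies the theorem.

\step{Step 2. Second-order expansions.}
Let $V$ be the space of symmetric $N\times N$ matrices with the Frobenius norm. Fix $p$ and $Z\succ0$ with $\Phi_p(Z)\le2\log(2m)$. For $H\in V$ with $\norm H\le N$ and $0<t\le1/(2N)$, put
\[
Z'=Z^{1/2}(I+tH)Z^{1/2}\succ0 .
\]
Work in an eigenbasis of $Z$, with eigenvalues $\lambda_i$. Draw a $k$-subset $S\subset[N]$ with probability proportional to $\prod_{i\in S}\lambda_i$, and let $H_S$ be the corresponding principal submatrix. Then
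\[
\frac{s_k(Z')}{s_k(Z)}=\mathbb E\det(I+tH_S)=1+t\,\ell(H)-\frac{t^2}2A(H)+O(t^3),
\]
where
\[
\ell(H)=\mathbb E\tr H_S,\qquad A(H)=\mathbb E\big[\norm{H_S}^2-(\tr H_S)^2\big].
\]
As Taylor coefficients of the left side, $\ell$ and $A$ are independent of the eigenbasis and continuous in $Z$. For each $S$, the forms $\norm{H_S}^2$ and $(\tr H_S)^2$ on $V$ have traces $k(k+1)/2$ and $k$. Hence
\begin{equation}\label{eq:A}
A(H)\le\norm H^2,\qquad\tr A=k(k-1)/2 .
\end{equation}

Next put $v_e=Z^{1/2}u_e$, so that $\norm{v_e}^2\le2$. Draw $(e,\pm)$ with probability proportional to its term in $\Phi_p(Z)$, and let $U=\pm\beta v_e^\top Hv_e$. Then $\Phi_p(Z')-\Phi_p(Z)=\log\mathbb Ee^{tU}$. The forms $\ell'(H)=\mathbb EU$ and $A'(H)=\mathbb EU^2$ are continuous in $(p,Z)$, and
\begin{equation}\label{eq:Aprime}
A'\succeq0,\qquad\tr A'=\beta^2\,\mathbb E\norm{v_e}^4\le4\beta^2 .
\end{equation}
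Using $\log(1+y)\le y$, we obtain
\begin{equation}\label{eq:taylor}
\begin{aligned}
\Psi(Z')-\Psi(Z)&\le t\,\ell(H)-\tfrac{t^2}2A(H)+C_0t^3,\\
\Phi_p(Z')-\Phi_p(Z)&\le t\,\ell'(H)+\tfrac{t^2}2A'(H)+C_0t^3,
\end{aligned}
\end{equation}
where $C_0$ depends only on $N$ and $\beta$.

\step{Step 3. One step for all parameters at once.}
Let $Z(p)\succ0$ be a continuous family with $\Phi_p(Z(p))\le2\log(2m)$. Consider the continuous family of quadratic forms
\[
Q_p(H)=A(H)-\Lambda A'(H)-N^{-2}\norm H^2-t^{-4}\big(\ell(H)^2+\ell'(H)^2\big).
\]
By \eqref{eq:A} and \eqref{eq:Aprime}, the form given by the first three terms has all eigenvalues at most $1$, and trace at least $k(k-1)/2-kL-1$. Its number of positive eigenvalues is at least this trace. The last term has rank at most $2$. So the number of positive eigenvalues of $Q_p$ is at least
\[
\frac{k(k-1-2L)}2-3\ge\frac{(\sqrt{2P}+3)^2}2-3\ge P+1 .
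\]
Lemma~\ref{lem:direction} gives a continuous $H(p)$ with $Q_p(H(p))>0$. Rescale it so that $A(H(p))=1$. Then
\[
A'(H)\le1/\Lambda,\qquad\norm H\le N,\qquad|\ell(H)|,\,|\ell'(H)|\le t^2 .
\]
Suppose that $t$ is below a threshold depending only on $N$, $\beta$ and $\Lambda$. By \eqref{eq:taylor}, replacing $Z(p)$ with $Z'(p)$ then lowers $\Psi$ by at least $t^2/4$ and raises $\Phi_p$ by at most $t^2/\Lambda$, for every $p$.

\step{Step 4. Iteration.}
Fix such a $t$ for which $4D/t^2$ is an integer, and perform that many steps starting from $Z=I$. The total increase of $\Phi_p$ never exceeds $4D/\Lambda=\log(2m)$, so Step~3 applies each time. The total decrease of $\Psi$ is at least $D$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:width}}

If $\eps<1/n$, take $B=K_+$ and the identity maps. Otherwise put $m=\binom n2$, $\gamma=\eps/24$ and $T=\lceil\gamma^{-2}\log(2m)\rceil$. Steps~1 to~4 show how to improve a given upper estimate $z\ge x$. Step~5 iterates the improvement.

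\step{Step 1. Residuals have small entropy.}
Let
\[
R=\{(x-y)/z:\ x,y\in K,\ z\in K_+,\ x\le z,\ y\le z\}\subset[-1,1]^m .
\]
We claim that for $0<\delta<1$ the set $R$ is covered by $\exp(Cn\delta^{-2}\log n\log(n/\delta))$ sets of $\ell_\infty$-diameter at most $2\delta$.

For each $r\in R$ fix a representation $(x,y,z)$. By the JL lemma there are squared distance vectors $\hat x,\hat y,\hat z$ of configurations in $\R^h$, with $h\le C\delta^{-2}\log n$, such that $x\le\hat x\le(1+\delta/4)x$, and likewise for $y$ and $z$. Then $\hat r=(\hat x-\hat y)/\hat z$ satisfies $\norm{\hat r-r}_\infty\le\delta/2$.

Consider the quantities $\hat x_e-\hat y_e-j\delta\hat z_e$ for $e\in[m]$ and integers $|j|\le3/\delta$. They are $s\le7m/\delta$ quadratic polynomials in the $3nh$ coordinates of the three configurations. By the bound of \citet{warren}, in the form allowing zero signs \citep{pollack}, they have at most $(Cs)^{3nh}$ sign patterns. Equal patterns give $\norm{\hat r-\hat r'}_\infty\le\delta$, and hence $\norm{r-r'}_\infty\le2\delta$. This proves the claim.

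\step{Step 2. Encoding the weights.}
For $v\in\R^m$, let $w(v)$ be the probability vector on $[m]\times\{\pm\}$ proportional to $e^{\pm v_e}$. The map $v\mapsto\sqrt{w(v)}$ is $\frac12$-Lipschitz from $\ell_\infty$ to $\ell_2$. Indeed, the norm of its derivative in a direction $v'$ is half the standard deviation of $\pm v'_e$ under $w(v)$. By Step~1 with $\delta=1/T$, the set
\[
\mathcal Q=\{\sqrt{w(\gamma Tr)}:r\in R\}
\]
has a $\gamma$-net of cardinality at most $\exp(CnT^2\log^2n)$.

We now use the argument of \citet{cohen}. By the JL lemma, the net maps into $\R^\ell$, with $\ell\le CnT^2\log^2n$, by a $1$-Lipschitz map with $2$-Lipschitz inverse. By Kirszbraun's theorem, the map and its inverse extend with the same constants to $a:\R^{2m}\to\R^\ell$ and $b:\R^\ell\to\R^{2m}$. Comparing with a nearest net point gives $\norm{b(a(q))-q}\le3\gamma$ for $q\in\mathcal Q$.

For $q\in\R^{2m}$, define $c(q)\in\R^m$ by $c(q)_e=q_{e,+}^2-q_{e,-}^2$. The elements of $\mathcal Q$ are unit vectors, so Cauchy-Schwarz gives
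\begin{equation}\label{eq:code}
\norm{c(b(a(q)))-c(q)}_1\le3\gamma(2+3\gamma)\le9\gamma\qquad(q\in\mathcal Q).
\end{equation}

\step{Step 3. A continuous best response.}
For $z\in K_+$ and $c\in\R^m$, let $h(z,c)=\max\{\inr{c,y/z}:y\in K,\ y\le z\}$. This function is continuous: for any $s>0$, if $y$ is feasible for $z$, then $y/(1+s)$ is feasible for every $z'\ge z/(1+s)$. Apply Lemma~\ref{lem:select} to the sets $\{y\in K:y<z,\ \inr{c,y/z}>h(z,c)-\gamma\}$. We obtain a continuous map $Y(z,c)\in K$ with $Y(z,c)\le z$ and
\begin{equation}\label{eq:response}
\inr{c,(x-Y(z,c))/z}\le\gamma\qquad\text{for all }x\in K\text{ with }x\le z .
\end{equation}

\step{Step 4. One refinement.}
Define a continuous map $F:K_+\times\R^{\ell T}\to K_+$ by
\[
F(z,\alpha_1,\dots,\alpha_T)=\frac1T\sum_{t=1}^TY\big(z,c(b(\alpha_t))\big)+12\gamma z .
\]
Given $x\in K$ with $x\le z$, define successively for $t=1,\dots,T$
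\[
q_t=\sqrt{w\Big(\gamma\sum_{s<t}r_s\Big)},\qquad\alpha_t=a(q_t),\qquad y_t=Y\big(z,c(b(\alpha_t))\big),\qquad r_t=\frac{x-y_t}z .
\]
The code $\alpha(x,z)=(\alpha_1,\dots,\alpha_T)$ is continuous in $(x,z)$. Since $K$ is a convex cone, $\frac1T\sum_{s<t}r_s$ belongs to $R$, so $q_t\in\mathcal Q$. By \eqref{eq:code} and \eqref{eq:response}, $\inr{c(q_t),r_t}\le10\gamma$.

Put $W_t=\sum_{e,\pm}\exp(\pm\gamma\sum_{s\le t}r_{s,e})$, so that $W_0=2m$. Hoeffding's lemma gives
\[
\log(W_t/W_{t-1})\le\gamma\inr{c(q_t),r_t}+\gamma^2/2\le11\gamma^2 .
\]
Hence $\gamma\norm{\sum_tr_t}_\infty\le\log W_T\le12\gamma^2T$. In other words, $|x-\frac1T\sum_ty_t|\le12\gamma z$. It follows that
\begin{equation}\label{eq:refine}
x\le F(z,\alpha(x,z))\le x+\eps z .
\end{equation}

\step{Step 5. Iteration.}
Let $J=1+\lceil2\log_2n\rceil$ and $B=\Ult\times(\R^{\ell T})^J$. The decoder receives $(u,\alpha^1,\dots,\alpha^J)$. It sets $z_0=n^2u$ and $z_j=F(z_{j-1},\alpha^j)$, and returns $z_J$. The encoder takes $u=\sub(x)$ and, successively, $\alpha^j=\alpha(x,z_{j-1})$. By \eqref{eq:sub} and \eqref{eq:refine}, we have $x\le z_j$ at every stage. So both maps are well defined and continuous, and
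\[
z_J\le\Big(\frac1{1-\eps}+\eps^Jn^2\Big)x\le(1+3\eps)x .
\]
Finally, $\dim B\le n-1+\ell TJ\le CnT^3\log^3n\le C\eps^{-6}n\log^6n$. \qed

\subsection{Proof of Theorem~\ref{thm:indexed}}

\step{Step 1. The lower bound.}
By \eqref{eq:sub}, a stable rule $f$ on $\Ult$ gives the stable rule $\rho\mapsto nf_{\sub(\rho)}$ on $\Met$, with distortion multiplied by $n$. So we may assume that $f$ is a stable $(d,\tau)$-rule on $\Met$.

Let $k$ be the largest integer with $1+k(k+1)/2\le n$. Then $2n\le(k+1)(k+2)$, so $k>\sqrt{2n}-3/2$. Choose a point $o\in[n]$ and disjoint sets $I_1,\dots,I_k\subset[n]\setminus\{o\}$ with $|I_l|=l$. For $\theta=(\theta^1,\dots,\theta^k)\in\Theta$, regard $\theta^l$ as a unit vector indexed by $I_l$, and set $\theta^l_o=0$. Place $i\in I_l$ at $p_i=\theta^l_ie_l\in\R^k$, and all other points at the origin. With $\eta=1/(5\tau\sqrt k)$, put
\begin{equation}\label{eq:family}
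\rho_\theta(i,j)=\sqrt{\norm{p_i-p_j}^2+\eta^2}\qquad(i\ne j).
\end{equation}
This is a Euclidean metric, continuous in $\theta$, and $\rho_{g\theta}=\rho_\theta$ for $g\in\G$.

Let $\alpha(\theta^l)$ be the probability vector on $I_l\cup\{o\}$ proportional to $(\theta^l_i-\max_j\theta^l_j+\eta)_+$, the maximum being over $I_l\cup\{o\}$. Define
\[
w_l(\theta)=\sum_{i\in I_l\cup\{o\}}\big(\alpha_i(\theta^l)-\alpha_i(-\theta^l)\big)f_{\rho_\theta}(i).
\]
The support of $\alpha(\theta^l)$ lies within $\rho_\theta$-distance $2\eta$ of a maximizer of $\theta^l$. The support of $\alpha(-\theta^l)$ lies within $2\eta$ of a minimizer. These two points are at distance at least $1/\sqrt k$. Therefore $\norm{w_l}\ge1/\sqrt k-4\tau\eta>0$.

The coefficients of each $w_l$ sum to zero. So $\inr{w_j,w_l}$ is a linear combination of squared embedded distances with continuous coefficients, and it is continuous in $\theta$. Also $w_l(g\theta)=g_lw_l(\theta)$. By Lemma~\ref{lem:bu}, the $w_l$ are pairwise orthogonal for some $\theta$. Hence $d\ge k$, which proves (i).

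\step{Step 2. Embedding a family of metrics.}
Let $x:B\to K_+$ be continuous, with $B$ as in Theorem~\ref{thm:param}. Apply that theorem, with $N=n$, to the unit vectors $G(x)^{1/2}(e_i-e_j)/\sqrt{x_{ij}}$. The $n$ points $Z^{1/2}G(x)^{1/2}e_i$ lie in the range of $Z$. They can therefore be placed isometrically in $\R^d$, where
\[
d\le\sqrt{2P}+C\eps^{-2}\log n\log(n/\eps).
\]
Their squared distances are continuous on $B$ and lie between $(1-\eps)x$ and $(1+\eps)x$. Multiplying the points by $(1-\eps)^{-1/2}$ makes the embedding non-contracting.

\step{Step 3. The upper bounds.}
For (ii), apply Step~2 to the map $\Dec:B\to K_+$ of Proposition~\ref{prop:width}. Let $f_\rho$ be the configuration at the parameter $\Enc(x(\rho))$, with $x(\rho)$ as in Lemma~\ref{lem:hilbert}. This rule is stable. Its distortion is at most $(1+C\eps)c_2(\rho)$, and its dimension is at most $C\eps^{-3}\sqrt n\log^3n$. Dividing $\eps$ by a constant gives (ii).

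For (iii), apply Step~2 with $B=\Ult$, $P=n-1$ and $x(u)=u^2$, again with $\eps$ divided by a constant. This gives the first rule $f$. The second is $\rho\mapsto nf_{\sub(\rho)}$, with $\eps=1/2$. \qed

\begin{remark}\label{rem:sharp}
Step~1 uses only a family of $\tau$-embeddings of $\rho_\theta$ whose distances are continuous on $\Theta/\G$. This space has dimension $P=k(k-1)/2$. By Step~2, any family $Z$ with the accuracy in Theorem~\ref{thm:param} supplies such embeddings with $\tau=2$. So its rank is somewhere at least $k>\sqrt{2P}$. Taking $n=1+k(k+1)/2$ gives an example with $N=O(P)$ and $m=O(P^2)$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:jump}}

Let $k=\lfloor\sqrt{n/3}\rfloor$, so that $k\ge2d$ and $3k^2\le n\le12k^2$. By the lemma of \citet{gale}, there are $v_1,\dots,v_{3k}\in S^{k-1}$ such that every open hemisphere contains at least $k$ of them. By compactness there is $\gamma>0$ such that every unit vector $\xi$ has $\inr{v_i,\xi}\ge2\gamma$ for at least $k$ indices $i$.

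\step{Step 1. The inputs.}
View $\Theta$ as a subset of $(S^{k-1})^k$. Label $3k^2$ of the points by pairs $(l,i)\in[k]\times[3k]$. Place $(l,i)$ on the $l$-th axis of $\R^k$, at the coordinate $\inr{v_i,\theta^l}/\gamma$ clipped to $[-1,1]$. Place the other points at the origin. Define $\rho_\theta$ by \eqref{eq:family} with $\eta=1/(4\tau)$. Again $\rho_{g\theta}=\rho_\theta$, and the distances lie in the stated range.

Let $\alpha(\xi)$ be the probability vector proportional to $\min\{1,(\inr{v_i,\xi}/\gamma-1)_+\}$. Its entries are at most $1/k$, and $\alpha(\pm\theta^l)$ is supported on points placed at $\pm e_l$. For a map $F$ from $[n]$ to a Euclidean space, put
\[
w_l(\theta,F)=\sum_i\big(\alpha_i(\theta^l)-\alpha_i(-\theta^l)\big)F(l,i).
\]
The squares of the coefficients sum to at most $2/k$. So Cauchy-Schwarz gives
\begin{equation}\label{eq:cs}
\sum_l\norm{w_l(\theta,F)-w_l(\theta,F')}^2\le\frac2k\sum_{i\in[n]}\norm{F(i)-F'(i)}^2 .
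\end{equation}

\step{Step 2. Smoothing the rule.}
Fix $0<s\le\eta/2$. Choose a finite $\G$-invariant partition of unity $(\chi_a)$ on $\Theta$ and points $\theta_a$ such that $\norm{\rho_\theta-\rho_{\theta_a}}_\infty\le s$ whenever $\chi_a(\theta)>0$. The map
\[
F_\theta=\bigoplus_a\sqrt{\chi_a(\theta)}\,f_{\rho_{\theta_a}}
\]
is continuous and $\G$-invariant in $\theta$. Its distances lie between $\rho_\theta-s$ and $\tau(\rho_\theta+s)$. Hence $\norm{w_l(\theta,F_\theta)}\ge2-s-2\tau(\eta+s)\ge1$. By Lemma~\ref{lem:bu}, these $k$ vectors are orthogonal at some point $\theta(s)$. Let $s\to0$ along a sequence for which $\theta(s)$ converges to some $\theta^*$, and put $\rho=\rho_{\theta^*}$.

\step{Step 3. The jump.}
Fix $s$ in this sequence and write $\theta=\theta(s)$. Let $r_a$ be a rigid motion minimizing $\frac1n\sum_i\norm{f_{\rho_{\theta_a}}(i)-r_a(f_\rho(i))}^2$, and call the minimum $\Delta_a$. The configuration $F'=\bigoplus_a\sqrt{\chi_a(\theta)}\,r_a\circ f_\rho$ has the same distances as $f_\rho$. So the vectors $w_l(\theta,F')$ lie in a subspace of dimension at most $d$.

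The squared distances from $k$ orthogonal vectors of norm at least $1$ to such a subspace sum to at least $k-d\ge k/2$. By \eqref{eq:cs},
\[
\frac k2\le\frac{2n}k\sum_a\chi_a(\theta)\Delta_a .
\]
So some $a$ with $\chi_a(\theta)>0$ has $\Delta_a\ge k^2/(4n)\ge1/48$. The corresponding metrics $\rho_{\theta_a}$ converge to $\rho$ as $s\to0$. \qed

\end{document}
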